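# A coding theorem for static search

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown element of a finite set $\Omega$ is to be found by tests fixed in advance. Sebő (1985) estimated the number of tests needed in two false-coin problems and suggested that a general coding theorem lies behind such results. We prove one, with or without noise. Let the problem have a transitive symmetry group. Suppose that the rank of the group, the number of outcomes and the reciprocal of a non-degeneracy parameter are at most a small power of $\log|\Omega|$. For slowly vanishing error probability, the least number of tests is then asymptotically the value of a linear program with one constraint for each block system. For a primitive group it is $\log|\Omega|$ divided by the largest information given by one test.

This is deduced from a theorem on random strategies which needs no symmetry. With boundedly many outcomes, the remaining entropy is asymptotically a maximum over partitions of $\Omega$, provided that the probabilities with which two candidates give the same outcome approach a closed set containing no interval. This condition on the closed set is best possible.

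## 1. Introduction

A search problem consists of a finite set $\Omega$ of at least two *candidates*, a finite set $\mathcal F$ of *tests*, and the probabilities $W(y\mid F,T)$ that the test $F$ has outcome $y\in\{1,\dots,q\}$ when the unknown candidate is $T$. Here $q\ge2$, and the outcomes of successive tests are independent given $T$. The problem is *noiseless* if the outcome is a function $t(F,T)$.

A *static strategy* is a sequence of tests chosen before any outcome is seen. For $T$ uniform on $\Omega$, its error probability is the probability that $T$ fails to be the only candidate of maximal likelihood. In a noiseless problem this is the proportion of candidates which share their sequence of outcomes with another candidate. Let $N(\varepsilon)$ be the least length of a strategy with error probability at most $\varepsilon$.

Throughout, logarithms are natural, $\ell=\log|\Omega|$, and $h$ is the binary entropy function. The letter $C$ denotes absolute constants, not always the same.

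Sebő (1985) posed the noiseless problem for arbitrary set systems. He estimated $N(\varepsilon)$ when the candidates are the $k$-subsets of an $n$-set and a test reports either $|F\cap T|$ or whether $F$ meets $T$. His guide was the heuristic that the tests of largest entropy are best. He closed by suggesting that a general coding theorem might explain why the answers for $\varepsilon>0$ are so simple.

For arbitrary problems the heuristic is false, since the tests of large entropy may all ask about the same feature of $T$. To describe this obstruction, let $\mathcal B$ be a partition of $\Omega$. Inside entropies we also write $\mathcal B$ for the class containing $T$. Put
$$I_F(\mathcal B)=I(T;Y_F\mid\mathcal B),$$
where $Y_F$ is the outcome of $F$. A good strategy must still find $T$ when its class is disclosed, so the numbers $I_F(\mathcal B)$ of its tests must add up to at least about $H(T\mid\mathcal B)$. We show that in a wide class of problems there is no other obstruction.

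A *symmetry group* is a finite group $G$ acting on $\Omega$ and $\mathcal F$ with $W(y\mid gF,gT)=W(y\mid F,T)$. Let it be transitive on $\Omega$. Its *rank* $r$ is its number of orbits on $\Omega\times\Omega$. A *block system* is a $G$-invariant partition whose classes have at least two elements. The partition with one class is included, and $G$ is *primitive* if there is no other. Define
$$L=\min\Big\{\sum_F x_F:\ x_F\ge0,\ \ \sum_F x_FI_F(\mathcal B)\ge H(T\mid\mathcal B)\text{ for every block system }\mathcal B\Big\},\tag{1}$$
and let $\gamma=\min_{\mathcal B}\max_F I_F(\mathcal B)$, the minimum being over block systems. If $\gamma=0$, then every candidate has a twin which no test distinguishes from it.

**Theorem 1.** *Let a search problem have a transitive symmetry group of rank $r$, and let $\gamma>0$. For all $0<\varepsilon<1$,*
$$(1-\varepsilon')L\le N(\varepsilon)\le\Big(1+\frac{Cq^3r^4}{\gamma^2\varepsilon\,\ell^{1/80}}\Big)L,$$
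*where $\varepsilon'=\varepsilon$ in the noiseless case and $\varepsilon'=\varepsilon+h(\varepsilon)/\log2$ in general. In particular, $N(\varepsilon)\sim L$ if $\ell\to\infty$, $\varepsilon\to0$, and $q,r,1/\gamma,1/\varepsilon\le\ell^{1/1000}$.*

For a primitive group (1) has a single constraint, and the heuristic becomes a theorem.

**Corollary.** *Consider noiseless problems with primitive symmetry groups and $|\Omega|\to\infty$. Suppose that $q$ and $r$ are bounded, and that $H^*=\max_F H(t(F,T))$ is bounded away from zero. For every fixed $0<\varepsilon<1$,*
$$(1-\varepsilon)\frac{\log|\Omega|}{H^*}\le N(\varepsilon)\le(1+o(1))\frac{\log|\Omega|}{H^*}.$$

Earlier theorems of this type concern particular structures. Malyutov (1978) and Malyutov and Mateev (1980) treated $k$ unknown items, with an outcome depending on which of them lie in the tested set. Scarlett and Cevher (2017) developed this approach for growing $k$. Their proofs condition on the common items of two candidates and use the independence of the entries of a random matrix. Theorem 1 assumes no such structure, and its proof uses no classification of permutation groups. Examples are given in Section 5.

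The upper estimate comes from a result in which symmetry is not required. Let $T$ have any positive distribution on $\Omega$. Draw tests $F_1,F_2,\dots$ from a distribution $\mu$, independently of each other and of $T$. Let $Y_1,Y_2,\dots$ be their outcomes, and write
$$X_m=((F_1,Y_1),\dots,(F_m,Y_m)),\qquad I_\mu(\mathcal B)=\sum_F\mu(F)I_F(\mathcal B).$$
The pairs $(F_i,Y_i)$ are independent given $T$, so every partition satisfies
$$H(T\mid X_m)\ge H(T\mid\mathcal B)-I(T;X_m\mid\mathcal B)\ge H(T\mid\mathcal B)-mI_\mu(\mathcal B).\tag{2}$$
The *agreement probability* of two candidates, not necessarily distinct, is
$$a(T,T')=\sum_F\mu(F)\sum_yW(y\mid F,T)\,W(y\mid F,T').$$
Let $V$ be the set of its values.

**Theorem 2.** *Let $m\ge1$ and $M=m+\ell$. Let $w$ be the greatest length of an interval all of whose points lie within distance $M^{-1/40}$ of $V$. There is a partition $\mathcal B$ such that*
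$$H(T\mid X_m)\le H(T\mid\mathcal B)-mI_\mu(\mathcal B)+CqM\sqrt w.$$
*It can be chosen invariant under every symmetry which preserves $\mu$ and the distribution of $T$.*

Together with (2), this leads to the formula
$$H(T\mid X_m)=\max_{\mathcal B}\big\{H(T\mid\mathcal B)-mI_\mu(\mathcal B)\big\}+o(\ell),\tag{3}$$
where the maximum is over all partitions. The next theorem says exactly which closed sets of agreement probabilities guarantee it.

**Theorem 3.** *Let $A\subseteq[0,1]$ be closed, with $1\in A$. Consider sequences of problems with $q$ bounded, $\ell\to\infty$ and $m=O(\ell)$.*

*(i) If $A$ contains no interval of positive length, then (3) holds whenever all agreement probabilities lie within distance $o(1)$ of $A$.*

*(ii) If $A$ contains such an interval, then (3) fails for some sequence of noiseless problems with uniform $T$ and $V\subseteq A$.*

Rényi (1965) studied random strategies under homogeneity conditions, such as the constancy of $a(T,T')$ on distinct pairs. Noonan and Zhigljavsky (2021) give general upper bounds on their length. Closer to Theorem 2, Niles-Weed and Zadik (2021) proved that the entropy bound is attained in noiseless binary problems which satisfy an inequality between the agreement probabilities and the number of candidates at each overlap. Lee, Pernice, Rajaraman and Zadik (2025) showed that a sufficiently dense planted subgraph is learned in discrete layers. Theorem 2 requires no count of candidates. Its error term depends on the agreement probabilities only through the set of their values.

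The idea of the proof is as follows. The posterior predictions of future outcomes are vectors whose inner products lie near $V$. If the data are replaced by fresh data a little at a time, these vectors move by small steps, and their inner products cannot cross a gap of $V$. Hence the prediction is essentially a function of $T$ alone, and this function defines the partition.

Some ingredients have known relatives. Lemma 1 below is akin to the pinning lemma of Montanari (2008). Lemma 2 uses concentration of the log-likelihood, as is usual in proofs of overlap concentration (see Barbier and Panchenko, 2022). That symmetry can force the attainment of capacity was shown for codes on erasure channels by Kudekar et al. (2017), by a different method.

We shall represent candidates by vectors. For real functions on $\mathcal F\times\{1,\dots,q\}$ put
$$\langle u,v\rangle=\sum_F\mu(F)\sum_yu(F,y)v(F,y),\qquad\|u\|^2=\langle u,u\rangle,\qquad\|u\|_1=\langle|u|,1\rangle.$$
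Call $u$ a *prediction* if every $u(F,\cdot)$ is a probability distribution. The candidate $T$ gives the prediction $e_T(F,y)=W(y\mid F,T)$, and $a(T,T')=\langle e_T,e_{T'}\rangle$.

For predictions write $H(u)=\langle u,-\log u\rangle$ and $D(u\|v)=\langle u,\log(u/v)\rangle$. We have $\|u-v\|^2\le2$ and the standard inequalities
$$\|\sqrt u-\sqrt v\|^2\le D(u\|v),\qquad\|u-v\|_1^2\le2D(u\|v).\tag{4}$$
If $U$ is a random prediction with mean $v$, then
$$E\,D(U\|v)\le\big(q\,E\|U-v\|^2\big)^{1/2}.\tag{5}$$
Indeed, let $\xi\ge0$ have mean $c>0$ and standard deviation $\sigma$. Jensen's inequality gives $E\,\xi\log(\xi/c)\le c\log(1+\sigma^2/c^2)\le\sigma$. Apply this to each $U(F,y)$ and use the Cauchy–Schwarz inequality. By concavity of the square root, (5) also holds when $v$ is a conditional mean of $U$.

## 2. Proof of Theorem 1

We begin with the upper estimate, assuming Theorem 2. A first group of random tests leaves little entropy, and a second group removes it.

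Take an optimal $(x_F)$ in (1). Since $I_{gF}(\mathcal B)=I_F(\mathcal B)$ for block systems, we may average over $G$ and suppose that $\mu(F)=x_F/L$ is invariant. Put $m=\lceil L\rceil$. The agreement probability is constant on orbits of pairs, so $|V|\le r$ and $w\le2rM^{-1/40}$.

The partition of Theorem 2 is either a block system or the partition into singletons. In both cases $H(T\mid\mathcal B)-mI_\mu(\mathcal B)\le0$. Thus
$$H(T\mid X_m)\le R:=Cq\sqrt r\,M^{79/80},$$
where we may suppose $R\ge1$. The constraint for the one-class partition gives $\log2\le\ell\le L\log q$. Hence $\ell\le M\le CqL$, and
$$R\le Cq^2\sqrt r\,L\,\ell^{-1/80}.\tag{6}$$

List the candidates whose posterior probability given $X_m$ is at least $e^{-4R/\varepsilon}$. There are at most $e^{4R/\varepsilon}$ of them. By Markov's inequality, $T$ is missing from the list with probability at most $\varepsilon/4$.

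Now let $O$ be an orbit of $G$ on pairs of distinct candidates, and regard its pairs as the edges of an undirected graph. The components form a block system $\mathcal B_O$. The distance from a vertex is constant on each of the $r$ orbits of its stabilizer, so the components have diameter less than $r$. Choose a test with $I_F(\mathcal B_O)\ge\gamma$, and let $\mu_O$ be uniform on its $G$-orbit.

In the norm belonging to $\mu_O$, the distance $\|e_T-e_{T'}\|$ has one value $d_O$ on all edges. It is therefore at most $rd_O$ within a component. By (5),
$$\gamma\le I_{\mu_O}(\mathcal B_O)=E\,D\big(e_T\,\|\,E(e_T\mid\mathcal B_O)\big)\le\sqrt q\,r\,d_O.$$
For $(T,T')\in O$ it follows that
$$\langle\sqrt{e_T},\sqrt{e_{T'}}\rangle=1-\tfrac12\|\sqrt{e_T}-\sqrt{e_{T'}}\|^2\le1-\frac{d_O^2}8\le1-\frac{\gamma^2}{8qr^2}.\tag{7}$$

For each $O$, add $m'=\lceil64qr^2R/(\gamma^2\varepsilon)\rceil$ independent tests drawn from $\mu_O$. They do not depend on any outcomes, so the strategy remains static. Guess the listed candidate which has the greatest likelihood on the added tests.

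Fix $T$, $X_m$ and $T'\ne T$. Apply Markov's inequality to the square root of the likelihood ratio of $T'$ to $T$ on the added tests. Its expectation is a product of factors at most $1$, and $m'$ of them satisfy (7). So $T'$ is at least as likely as $T$ with probability at most $e^{-8R/\varepsilon}$. The guess is therefore wrong with probability at most
$$\varepsilon/4+e^{4R/\varepsilon}e^{-8R/\varepsilon}\le\varepsilon/2.$$

Some fixed choice of the tests does as well. For this choice, a maximum likelihood guess is also wrong with probability at most $\varepsilon/2$. Counting all ties as errors at most doubles this probability. Since $\gamma^2\le\log^2q\le q$, we obtain
$$N(\varepsilon)\le m+rm'\le L+\frac{Cqr^3R}{\gamma^2\varepsilon},$$
and (6) gives the upper estimate.

*Proof of the lower estimate.* Let $F_1,\dots,F_N$ have error probability at most $\varepsilon$, and let $Y$ be its sequence of outcomes. Let $\mathcal B$ be a block system with classes of size $b\ge2$. As in (2),
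$$\sum_{i=1}^NI_{F_i}(\mathcal B)\ge\log b-H(T\mid Y,\mathcal B).$$

In the noiseless case $Y$ determines $T$ except on an event of probability at most $\varepsilon$, so $H(T\mid Y,\mathcal B)\le\varepsilon\log b$. In general we may assume $\varepsilon\le1/2$, since otherwise $\varepsilon'\ge1$. Fano's inequality then gives
$$H(T\mid Y,\mathcal B)\le h(\varepsilon)+\varepsilon\log b\le\varepsilon'\log b.$$
If $\varepsilon'<1$, the multiplicities of the tests, divided by $1-\varepsilon'$, are thus feasible in (1). Hence $N\ge(1-\varepsilon')L$. ∎

## 3. Proof of Theorem 2

Let $u_i=E(e_T\mid X_i)$ be the prediction after $i$ tests, and put $\theta_i=E\,H(u_i)$. The $u_i$ form a martingale. Therefore
$$E\,D(u_j\|u_i)=\theta_i-\theta_j\qquad(i\le j),$$
and $\theta_i$ is non-increasing with values in $[0,\log q]$. For a positive integer $\tau$, to be chosen later, put
$$\eta_i=\tau^{-1/2}+2(\theta_i-\theta_{i+\tau})^{1/2}.$$

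The first lemma says that when $\eta_i$ is small, the data already determine each linear function of $e_T$ to good accuracy.

**Lemma 1.** *Let $\varphi$ be a vector depending on $X_i$, and let $\sigma^2=E\langle\varphi^2,u_i\rangle$. Then*
$$E|\langle\varphi,e_T-u_i\rangle|\le\sigma\eta_i.$$

*Proof.* The average of $\varphi(F_j,Y_j)$ over $i<j\le i+\tau$ estimates $\langle\varphi,e_T\rangle$ with mean square error at most $\sigma^2/\tau$. The conditional mean $\langle\varphi,u_{i+\tau}\rangle$ does at least as well. Thus
$$E|\langle\varphi,e_T-u_{i+\tau}\rangle|\le\sigma\tau^{-1/2}.$$
By the Cauchy–Schwarz inequality and (4),
$$E|\langle\varphi,u_{i+\tau}-u_i\rangle|\le\big(E\|\sqrt{u_{i+\tau}}-\sqrt{u_i}\|^2\big)^{1/2}\big(2E\langle\varphi^2,u_{i+\tau}+u_i\rangle\big)^{1/2}\le2\sigma(\theta_i-\theta_{i+\tau})^{1/2}.$$
Adding the two estimates proves the lemma. ∎

The second lemma says that the amount by which further tests change the prediction is nearly determined by $T$.

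**Lemma 2.** *For $i\le j$ there is a real function $x$ on $\Omega$ such that*
$$E|D(u_j\|u_i)-x(T)|\le C\sqrt q\,\Big(\eta_i+\eta_j+\frac{\sqrt{j+\tau}}\tau\Big).$$

*Proof.* Let $\varphi=-\log u_i$, with $\varphi=0$ where $u_i=0$. At those places $e_T$ and $u_j$ vanish almost surely. Since $z\log^2z\le1$ on $[0,1]$, we have $\langle\varphi^2,u_i\rangle\le q$. Consider the identity
$$H(u_i)-H(u_j)-D(u_j\|u_i)=\langle\varphi,u_i-u_j\rangle.$$
Its right side is the conditional mean of $\langle\varphi,u_i-e_T\rangle$ given $X_j$. Lemma 1 therefore gives
$$E|H(u_i)-H(u_j)-D(u_j\|u_i)|\le\sqrt q\,\eta_i\qquad\text{for all }j\ge i.\tag{8}$$
If $i\le k\le i+\tau$, then $E\,D(u_k\|u_i)\le\theta_i-\theta_{i+\tau}\le\sqrt q\,\eta_i$. Hence
$$E|H(u_i)-H(u_k)|\le2\sqrt q\,\eta_i\qquad(i\le k\le i+\tau).\tag{9}$$

Put
$$\Psi_k=-\log\sum_{T'\in\Omega}P(T=T')\prod_{l\le k}W(Y_l\mid F_l,T').$$
The increment $\Psi_{k+1}-\Psi_k=-\log u_k(F_{k+1},Y_{k+1})$ has conditional mean $H(u_k)$ given $X_k$, and second moment at most $q$. After subtracting their conditional means, the increments are orthogonal. With (9) this gives
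$$E\Big|H(u_i)-\frac{\Psi_{i+\tau}-\Psi_i}\tau\Big|\le3\sqrt q\,\eta_i.\tag{10}$$

We use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $Z$ is a square-integrable function of independent variables, and $Z_l$ is a function of all of them but the $l$-th, then $\operatorname{Var}Z\le\sum_lE(Z-Z_l)^2$.

Given $T$, the variable $\Psi_k$ is a symmetric function of $k$ independent, identically distributed pairs. Omitting one pair at a time, we get
$$E\operatorname{Var}(\Psi_k\mid T)\le k\,E(\Psi_k-\Psi_{k-1})^2\le kq.$$
Set $\kappa_i(T)=E(\Psi_{i+\tau}-\Psi_i\mid T)/\tau$. From (10),
$$E|H(u_i)-\kappa_i(T)|\le3\sqrt q\,\eta_i+2\sqrt{q(i+\tau)}/\tau.$$
The same holds with $j$ in place of $i$. By (8), the function $x=\kappa_i-\kappa_j$ has the required property. ∎

**Choice of parameters.** Put $\delta=M^{-1/40}$, so that $\delta\le1$ and $w\ge2\delta$. Let
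$$K=\lceil\delta^{-39.5}\rceil,\qquad s=\lceil\delta^{-36.5}\rceil,\qquad\tau=\lceil\delta^{-26.5}\rceil.$$
The non-negative numbers
$$\frac{\theta_i-\theta_{i+\tau}}\tau+\frac{\theta_{i+s}-\theta_{i+s+\tau}}\tau+\frac{\theta_i-\theta_{i+s}}s\qquad(i\ge0)$$
have sum at most $3\log q$. Fix $i$ with $m\le i<m+K$ for which this number is at most $3\log q/K$, and put $n=i+s$. Then $n+\tau\le CM$, and
$$\eta_i,\ \eta_n\le C\sqrt q\,\delta^{6.5}.\tag{11}$$
Write $\Delta=D(u_n\|u_i)$. Since $s/K\le2\delta^3$ and $\sqrt M/\tau\le\delta^{6.5}$, the choice of $i$ and Lemma 2 give a function $x$ with
$$E\Delta\le Cq\delta^3,\qquad E|\Delta-x(T)|\le Cq\delta^{6.5}.\tag{12}$$

**Clusters of predictions.** For a distribution $\pi$ on $\Omega$ let $u_\pi=\sum_T\pi(T)e_T$, and put
$$\beta(\pi)=\max_{0\le\varphi\le1}\sum_T\pi(T)\,|\langle\varphi,e_T-u_\pi\rangle|.$$
Call a prediction *sharp* if it equals $u_\pi$ for some $\pi$ with $\beta(\pi)\le\delta/4$. Apply Lemma 1 with the maximizing $\varphi$ of the posterior distribution. Markov's inequality and (11) give
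$$P(u_i\text{ is not sharp}),\ \ P(u_n\text{ is not sharp})\le Cq\delta^{5.5}.\tag{13}$$

If $T_1,T_2$ are independent with distributions $\pi_1,\pi_2$, then
$$\langle e_{T_1},e_{T_2}\rangle-\langle u_{\pi_1},u_{\pi_2}\rangle=\langle e_{T_1}-u_{\pi_1},e_{T_2}\rangle+\langle u_{\pi_1},e_{T_2}-u_{\pi_2}\rangle$$
has mean absolute value at most $\beta(\pi_1)+\beta(\pi_2)$. So the inner product of any two sharp predictions, equal or not, lies within $\delta/2$ of $V$.

Join two sharp predictions $u,u'$ by an edge if $\|u-u'\|_1\le2\delta$. Call the components of this graph *clusters*. We claim that
$$\|u-u'\|^2\le2w\quad\text{whenever }u,u'\text{ lie in one cluster}.\tag{14}$$

Let $u=v_0,v_1,\dots,v_k=u'$ be a path. The numbers $\langle u,v_l\rangle$ lie within $\delta/2$ of $V$. Consecutive ones differ by at most $\frac12\|v_l-v_{l+1}\|_1\le\delta$, because $0\le u\le1$. Hence every point between $\langle u,u\rangle$ and $\langle u,u'\rangle$ lies within $\delta$ of $V$, and these two numbers differ by at most $w$. Likewise $\langle u',u'\rangle$ and $\langle u',u\rangle$ differ by at most $w$. Adding proves (14).

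**Replacing the data.** For a finite set $S$ of indices, let $u_S$ be the conditional mean of $e_T$ given the pairs $(F_l,Y_l)$, $l\in S$. Put
$$S_j=\{js+1,\dots,js+n\},\qquad J=\lceil n/s\rceil\le C\delta^{-3.5}.$$
Consider the $2J+1$ predictions belonging to the sets
$$S_0,\ \ S_0\cap S_1,\ \ S_1,\ \ S_1\cap S_2,\ \ \dots,\ \ S_J.$$
Of two neighbouring sets, one has $n$ elements and the other is a subset of it with $i$ elements. Jointly with $T$, their predictions are distributed as $(T,u_n,u_i)$. By (4), they are within $2\delta$ in the norm $\|\cdot\|_1$ if the corresponding copy of $\Delta$ is at most $2\delta^2$.

If that copy exceeds $2\delta^2$, then either $x(T)>\delta^2$, or the copy exceeds $x(T)$ by more than $\delta^2$. The first event is the same at all $2J$ steps, so it is counted only once. This is the purpose of Lemma 2.

By (12), $E|x(T)|\le Cq\delta^3$. Markov's inequality, (12) and (13) now show that the predictions fail to lie in one cluster with probability at most
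$$Cq\delta+2J\cdot Cq\delta^{4.5}+(2J+1)\cdot Cq\delta^{5.5}\le p:=Cq\delta.$$

The sets $S_0$ and $S_J$ are disjoint. So, given $T$, the predictions $u_{S_0}=u_n$ and $u_{S_J}$ are independent and identically distributed. Let $\rho(T)$ be the largest conditional probability, given $T$, with which $u_n$ falls in any one cluster. The conditional probability that both predictions fall in the same cluster is at most $\rho(T)$. Thus $E(1-\rho(T))\le p$.

If $\rho(T)>1/2$, label $T$ by the unique cluster attaining $\rho(T)$. Give all remaining candidates one exceptional label. Let $\mathcal B$ be the partition by labels. Then
$$P(u_n\text{ does not lie in a cluster labelling }T)\le2E(1-\rho(T))\le2p.\tag{15}$$

A symmetry $g$ acts on vectors by $(gu)(F,y)=u(g^{-1}F,y)$, and $ge_T=e_{gT}$. If it preserves $\mu$ and the distribution of $T$, then it permutes the clusters and preserves the joint distribution of $(T,u_n)$. It therefore preserves $\mathcal B$.

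**The entropy estimate.** Put $\bar u=E(e_T\mid X_n,\mathcal B)$ and $v=E(e_T\mid\mathcal B)$. We first show that they are close.

Given $X_n$, the vector $\bar u$ is a function of the class of $T$, with mean $u_n$. Its conditional variance is half the mean square distance between two conditionally independent copies. By (15), the classes of these copies differ with probability at most $4p$. Hence $E\|\bar u-u_n\|^2\le4p$.

For each class choose a prediction $z$ in its cluster, and choose any prediction for the exceptional class. By (14) and (15), $E\|u_n-z\|^2\le2w+4p$. Now $v=E(\bar u\mid\mathcal B)$ is the best approximation to $\bar u$ by a function of the class, so
$$E\|\bar u-v\|^2\le E\|\bar u-z\|^2\le4w+16p\le Cqw.$$
Let $(F,Y)$ be a fresh test and its outcome. By (5),
$$H(Y\mid F,\mathcal B)-H(Y\mid F,X_n,\mathcal B)=E\,D(\bar u\|v)\le Cq\sqrt w.$$

The entropy $H(Y\mid F,X_k,\mathcal B)$ is non-increasing in $k$. The chain rule therefore gives
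$$I(T;X_n\mid\mathcal B)=\sum_{k<n}\big(H(Y\mid F,X_k,\mathcal B)-H(Y\mid F,T)\big)\ge nI_\mu(\mathcal B)-Cqn\sqrt w.$$
By (15) and Fano's inequality, $H(\mathcal B\mid X_n)\le\log2+2p\ell$. Finally, each test carries at most $\log q$ units of information, so
$$H(T\mid X_m)\le(n-m)\log q+H(\mathcal B\mid X_n)+H(T\mid\mathcal B)-I(T;X_n\mid\mathcal B).$$
We have $0\le n-m\le CM\sqrt\delta$, $p\ell\le CqM\delta$ and $M\sqrt\delta\ge1$. Since $\delta\le\sqrt\delta\le\sqrt w$, the right side is at most $H(T\mid\mathcal B)-mI_\mu(\mathcal B)+CqM\sqrt w$. ∎

## 4. Proof of Theorem 3

(i) If $w$ did not tend to zero, there would be a subsequence of intervals of fixed positive length, all of whose points lie within $o(1)$ of $A$. A limit of these intervals would be contained in $A$. Hence $w\to0$, and (3) follows from (2) and Theorem 2. (The case $m=0$ is trivial.)

(ii) Let $[a,a+2\alpha]\subseteq A$ with $\alpha>0$. Put $c=1-a-\alpha$, and fix a prime $q\ge1/\alpha$. Let $T$ be uniform on $\mathbb F_q^d$, and let $m=d\to\infty$. A random test reports the constant $0$ with probability $a$, a uniformly chosen coordinate of $T$ with probability $\alpha$, and a uniformly chosen linear form in $T$ with probability $c$.

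Two distinct candidates which agree in a fraction $\lambda$ of their coordinates have agreement probability $a+\alpha\lambda+c/q$. Thus $V\subseteq A$.

For the rest of this proof, entropies are to base $q$. The entropy left by the tests is $d$ minus their rank. The rank is at most the number of distinct coordinates asked plus the number of tests of the third kind. So
$$H(T\mid X_d)\ge d(1-\alpha/d)^d-cd=\big(a+e^{-\alpha}-1+\alpha+o(1)\big)d.\tag{16}$$

The expression maximized in (3) is an average over the classes of the partition. Consider a class with $q^x$ elements. If $x<\sqrt d$, it contributes at most $\sqrt d$. Suppose that $x\ge\sqrt d$. On this class a random coordinate has mean entropy at least $x/d$, by subadditivity. A random linear form has mean collision probability at most $q^{-1}+q^{-x}$, and hence mean entropy at least $-\log_q(q^{-1}+q^{-x})=1-o(1)$. The class therefore contributes at most
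$$x-\alpha x-cd+o(d)\le ad+o(d).$$
So the maximum in (3) is at most $ad+o(d)$. Since $e^{-\alpha}>1-\alpha$, the estimate (16) shows that (3) fails. ∎

## 5. Comments

**Sets.** For $n>2k$, the symmetric group acts primitively on the $k$-subsets of an $n$-set, with rank $k+1$. For fixed $k$, the Corollary thus covers every family of tests closed under relabelling, provided that $q$ is bounded and $H^*$ stays away from zero. This includes both of Sebő's problems. It also includes tests which are not subsets at all. For example, $F$ may range over any class of graphs closed under isomorphism, with $t(F,T)$ the number of edges spanned by $T$.

**Subspaces.** Let the candidates be the $k$-dimensional subspaces of $\mathbb F_p^n$, with $p$ and $k$ fixed. Let the tests be all subspaces, and let $t(F,T)=\dim(F\cap T)$. The group $GL_n(p)$ is primitive of rank $k+1$ for $n\ge2k$. For $F$ of codimension $j$, the variable $k-t(F,T)$ converges in distribution to the rank $R_j$ of a uniform $j\times k$ matrix over $\mathbb F_p$. Also $t(F,T)\ne0$ with probability at most $p^{k-j}$, so large $j$ do not matter. Hence, as $n\to\infty$ and $\varepsilon\to0$ slowly,
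$$N(\varepsilon)\sim\frac{kn\log p}{\max_jH(R_j)}.$$

**An imprimitive example.** Let $\Omega=\Omega_1\times\Omega_2$, with both factors large. Let a test be a pair of maps from $\Omega_1$ and $\Omega_2$ to the two input alphabets of a channel. The product of the two symmetric groups has rank $4$ and three block systems. The constraints in (1) are then the three inequalities of the multiple-access coding theorem (Ahlswede, 1973), and the weights $x_F$ are the time sharing.

**Algebraic tests.** Theorem 3 also applies when no group is available. Let $T\in\mathbb F_p^d$, let $F$ be uniform on $\mathbb F_p^e$, and let $t(F,T)$ be the truth value of a fixed first-order formula in the language of rings. An example is "$P(F,T)$ is a square" for a fixed polynomial $P$. Chatzidakis, van den Dries and Macintyre (1992) proved that the number of solutions of a fixed formula is, uniformly in its parameters, either $0$ or $cp^j+O(p^{j-1/2})$, with $(c,j)$ in a fixed finite set. So the agreement probabilities lie within $O(p^{-1/2})$ of a finite set, and (3) holds for $m=O(\log p)$ as $p\to\infty$.

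**An entropy inequality.** Theorem 2 gives an asymptotic analogue of Shearer's inequality for every primitive group of bounded rank. Let $f$ be a function on $\Omega$ with boundedly many values. For non-empty $Q\subseteq\Omega$, let $H_Q(f)$ be the entropy of $f$ at a uniform point of $Q$. Then, as $|\Omega|\to\infty$,
$$\frac1{|G|}\sum_{g\in G}H_{gQ}(f)\ge\frac{\log|Q|}{\log|\Omega|}\,H_\Omega(f)-o(1).$$
To prove it, we may assume that $H_\Omega(f)$ is bounded away from zero. Use $m=\lceil\ell/H_\Omega(f)\rceil$ random translates of $f$ as tests. By Theorem 2 they leave entropy $o(\ell)$. Now generate $T$ by choosing a random translate of $Q$ and then a uniform point of it, and disclose the translate. As in (2), the remaining entropy is at least $\log|Q|$ minus $m$ times the left side. This gives the inequality.

**Limits of Theorem 1.** The factor $1-\varepsilon$ cannot be improved in general. Consider the problem of Rényi (1965) and Katona (1966), in which one element is sought among $n$ by testing sets of size at most $\alpha n$. For fixed $\alpha<1/2$ we have $L\sim\log n/h(\alpha)$. Fix $1-\varepsilon<\lambda<1$ and search only among $\lambda n$ of the elements. For $\alpha<\lambda/2$, Theorem 1 applied to these elements gives $N(\varepsilon)\le(1+o(1))\log n/h(\alpha/\lambda)$. The ratio $h(\alpha)/h(\alpha/\lambda)$ tends to $\lambda$ as $\alpha\to0$.

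On the other hand, if $H^*=\log q-o(1)$ in the Corollary, then the counting bound $q^N\ge(1-\varepsilon)|\Omega|$ gives $N(\varepsilon)\sim L$ for every fixed $\varepsilon$. This is the situation of Sebő's second theorem.

Some bound on the rank is necessary. Suppose that tests report whether $F$ meets a $k$-set, with $k\sim n^\theta$ and $\log2/(1+\log2)<\theta<1$. Then the least length exceeds $L$ by a constant factor (Coja-Oghlan et al., 2021), and the rank is of order $\ell/\log\ell$. We have not optimized our exponents, and we do not know whether the Corollary extends to all ranks $o(\ell/\log\ell)$. Our method does not determine $N(0)$.
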